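# Substructuring with Nodal Values Only for a $C^0$ Interior Penalty Method: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BDDC preconditioner of Brenner, Park, Sung and Wang for the quadratic $C^0$ interior penalty method uses both values and normal derivatives on the interface. We determine when the normal derivatives can be dispensed with, for the clamped biharmonic problem on quasi-uniform planar meshes with chord-arc subdomains. We attach to the interface a number $\Lambda$ that depends only on the directions of its mesh edges. Every substructuring preconditioner whose interface unknowns are the nodal values has condition number at least $c\min(\Lambda,H/h)$, and a BDDC preconditioner attains this order when $\Lambda\le H/h$. Hence, as $H/h\to\infty$, nodal values suffice for the bound $C(1+\ln(H/h))^2$ if and only if $\Lambda=O(\ln^2(H/h))$. This fails for straight interfaces. For interfaces with a step of one mesh width about every $m$ edges, it holds exactly when $m=O(\ln^2(H/h)/\ln\ln(H/h))$.

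## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygonal domain and $f\in L_2(\Omega)$. The clamped plate problem asks for $u\in H_0^2(\Omega)$ with
$$\int_\Omega\nabla^2u:\nabla^2v\,dx=\int_\Omega fv\,dx\qquad\forall\,v\in H^2_0(\Omega).$$

Let $\mathcal T_h$ be a conforming, shape regular, quasi-uniform mesh of rectangles or of triangles, with maximal diameter $h$ and edge set $\mathcal E_h$. Let $V_h\subset H_0^1(\Omega)$ be the corresponding $Q_2$ or $P_2$ Lagrange space. The $C^0$ interior penalty method [9, 14] uses the operator $A_h:V_h\to V_h'$ of the form
$$\begin{aligned}a_h(v,w)={}&\sum_{T\in\mathcal T_h}\int_T\nabla^2v:\nabla^2w\,dx+\sum_{e\in\mathcal E_h}\frac{\eta}{|e|}\int_e[\![\partial_nv]\!][\![\partial_nw]\!]\,ds\\&+\sum_{e\in\mathcal E_h}\int_e\Big(\{\!\!\{\partial_n^2v\}\!\!\}[\![\partial_nw]\!]+\{\!\!\{\partial_n^2w\}\!\!\}[\![\partial_nv]\!]\Big)ds .\end{aligned}$$
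On an interior edge whose normal points from $T_-$ to $T_+$, the jump is $\partial_nv_+-\partial_nv_-$ and the average is $(\partial_n^2v_++\partial_n^2v_-)/2$. On $\partial\Omega$ they are $-\partial_nv$ and $\partial_n^2v$, with $n$ pointing outward. The penalty $\eta$ is fixed and sufficiently large.

For rectangular subdomains of diameter $H$, Brenner and Wang [10] obtained the condition number bound $C(1+\ln(H/h))^2$ with a Bramble–Pasciak–Schatz preconditioner. Brenner, Park, Sung and Wang [6] obtained it with balancing domain decomposition by constraints (BDDC) [12]. They pass to a modified $Q_2$ element, split off the jumps of the normal derivative across the interface, and keep the normal derivative as a second layer of interface unknowns. Dual-primal methods for other plate discretizations also match derivatives across the interface [17, 19].

Since $V_h$ is a Lagrange space, one may ask whether this second layer is needed. We show that the answer is governed by the shape of the interface, through the number $\Lambda$ defined in (6). The following holds for subdomains satisfying assumptions (A1) and (A2) below, which allow jagged boundaries.

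- Every substructuring preconditioner that couples the subdomains only through nodal values on the interface has condition number at least $c\min(\Lambda,H/h)$. The subdomain solvers, the extension operator and the interface solver, including its coarse space, are arbitrary (Theorem 1).
- If no subdomain edge is straight, a BDDC preconditioner of this type has condition number at most $C[(1+\ln(H/h))^2+\Lambda]$, with $O(1+\ln\Lambda)$ constraints per subdomain edge. If $\Lambda\le H/h$, then $O(1+\ln(H/h))$ constraints per edge give the optimal order $\Lambda$ (Theorem 2 and Corollary 1).

So the normal derivatives in [6] cannot be omitted on the decompositions considered there. They can be omitted once the interface is moved by one mesh width, in a way that lengthens it by a factor $1+o(1)$.

The mechanism is that a plate can fold along a straight hinge but not across a bend. This is known from the Babuška paradox [3], from hinged plates with oscillating boundaries [2], and from polygonal creases [5]. We have not seen it used in preconditioning. Lower bounds for particular substructuring methods were proved by Brenner and Sung [8], and irregular subdomains were treated for second order problems in [16]. That additional constraints reduce the logarithmic factor in BDDC is also known; see [4]. Our proofs use enriching operators, as in [9], and the weighted norm technique of maximum norm error analysis (see [7, Chapter 8]).

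Section 2 introduces the subspace decomposition and the number $\Lambda$. The BDDC preconditioner is constructed in Section 3, and both bounds are proved in Section 4. In Section 5 we evaluate $\Lambda$ for several kinds of interfaces.

## 2 A Subspace Decomposition

Let $\Omega_1,\dots,\Omega_J$, $J\ge2$, be a nonoverlapping decomposition of $\Omega$ aligned with $\mathcal T_h$, with interface $\Gamma=\bigcup_j\partial\Omega_j\setminus\partial\Omega$. We assume the following, for some $K\ge1$ and $H\ge h$.

**(A1)** Each $\partial\Omega_j$ is a Jordan curve of length at most $KH$. The shorter arc between any two of its points $x,y$ has length at most $K|x-y|$ (the chord-arc condition).

**(A2)** A set of mesh vertices, the *corners*, cuts each $\partial\Omega_j$ into at least two arcs, each of length at least $H/K$. Each arc either lies on $\partial\Omega$, or is shared by two subdomains and has its relative interior in $\Omega$. Arcs of the second kind are the *subdomain edges*.

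The constants $c$, $C$ and those hidden in $\lesssim$, $\gtrsim$, $\approx$ depend only on $K$, $\eta$, and the shape regularity and quasi-uniformity of $\mathcal T_h$.

A bi-Lipschitz map from the boundary of a square into $\mathbb R^2$ has a bi-Lipschitz extension to the square, with a constant depending only on the original one [20, 11]. Hence $\bar\Omega_j$ is the image of a square $Q_j$ under a uniformly bi-Lipschitz map that preserves arc length on the boundary. First order inequalities therefore carry over from $Q_j$ to $\Omega_j$. It also follows that $\Omega_j$ is a uniform domain and a John domain, with constants depending only on $K$. This gives two further facts.

**(F1)** Each $u\in H^2(\Omega_j)$ has an extension $\tilde u\in H^2_{\rm loc}(\mathbb R^2)$ with $|\tilde u|_{H^2(\mathbb R^2)}\lesssim|u|_{H^2(\Omega_j)}$. This is the extension theorem of Jones [15], applied after scaling and subtracting an affine function.

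**(F2)** Each $\phi\in L_2(\Omega_j)$ of mean zero is the curl of some $\Psi\in H_0^1(\Omega_j)^2$ with $|\Psi|_{H^1(\Omega_j)}\lesssim\|\phi\|_{L_2(\Omega_j)}$. This is the result of [1] for the divergence, after a rotation.

### Local forms

Let $V_{h,j}$ be the restriction of $V_h$ to $\Omega_j$. Let $\mathcal E_{h,j}$ be the set of mesh edges in $\bar\Omega_j$ that do not lie on the interface, and let $a_{h,j}$ collect the terms of $a_h$ that belong to the elements of $\Omega_j$ and to $\mathcal E_{h,j}$. We write
$$D_jv=\Big(\nabla^2v|_T,\ \ |e|^{-1/2}[\![\partial_nv]\!]\big|_e,\ \ |e|^{1/2}\{\!\!\{\partial^2_nv\}\!\!\}\big|_e\Big)_{T\subset\Omega_j,\ e\in\mathcal E_{h,j}},$$
and use $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L_2$ inner product and norm of such families. Then $a_{h,j}(v,w)=(\mathcal MD_jv,D_jw)$, where $\mathcal M$ acts pointwise, as the identity on elements and as $\left(\begin{smallmatrix}\eta&1\\1&0\end{smallmatrix}\right)$ on edges. For large $\eta$, inverse estimates and Young's inequality give
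$$a_{h,j}(v,v)\approx\|D_jv\|^2,\qquad a_h(v,v)\approx\sum_j\|D_jv\|^2+|v|_\Gamma^2,\tag{1}$$
where $|v|_\Gamma^2=\sum_{e\subset\bar\Gamma}|e|^{-1}\|[\![\partial_nv]\!]\|^2_{L_2(e)}$. The nodal interpolant $\Pi_h$ satisfies
$$|u-\Pi_hu|_{H^2(T)}+h^{-1/2}\|\nabla(u-\Pi_hu)\|_{L_2(\partial T)}\lesssim|u|_{H^2(T)}.\tag{2}$$

We also need an enriching operator $E_j:V_{h,j}\to H^2(\Omega_j)$. For each vertex $p\in\bar\Omega_j$, let $\pi_pv$ be the linear Taylor polynomial at $p$ of $v$, taken from one adjacent element of $\Omega_j$. Let $\phi_p$ be the Bogner–Fox–Schmit or Argyris basis function for the value at $p$. Put $E_jv=\sum_p\phi_p\,\pi_pv$. Then $E_jv=v$ at the vertices, and
$$\sum_{T\subset\Omega_j}\max_T\omega^2\Big(|E_jv|^2_{H^2(T)}+\|\nabla(v-E_jv)\|^2_{L_\infty(T)}\Big)\lesssim\|\omega D_jv\|^2\tag{3}$$
for every positive continuous $\omega$ with $\max_T\omega\lesssim\min_T\omega$ on all elements. Indeed, $v-E_jv=\sum_p\phi_p(v-\pi_pv)$, and the elements of $\Omega_j$ around $p$ are connected through edges of $\mathcal E_{h,j}$. So $\|\nabla(v-\pi_pv)\|_{L_\infty(T)}$ is controlled by $|v|_{H^2(T)}$ and the jumps across those edges, and (3) follows by scaling.

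### Nodal substructuring preconditioners

Let $V_h(\Omega_j)$ be the space of functions in $V_h$ that vanish outside the open set $\Omega_j$. No condition is placed on their normal derivatives. Let $R_j:V_{h,j}\to V_h(\Omega_j)$ be the $a_{h,j}$-orthogonal projection, and let $\mathcal H_j$ be its kernel. Then
$$V_h=V_h(\Omega_1)\oplus\dots\oplus V_h(\Omega_J)\oplus V_h(\Gamma),\qquad V_h(\Gamma)=\{v\in V_h:\ v|_{\Omega_j}\in\mathcal H_j\ \ \forall j\}.\tag{4}$$
A function in $V_h(\Gamma)$ is determined by its values at the Lagrange nodes on $\Gamma$.

**Definition.** A *nodal substructuring preconditioner* is an operator
$$B=\sum_{j=1}^JI_jB_jI_j^t+XB_\Gamma X^t.\tag{5}$$
Here $I_j:V_h(\Omega_j)\to V_h$ is the injection, $X$ is any linear extension of the nodal values on $\Gamma$ to a function in $V_h$, and $B_j$ and $B_\Gamma$ are any symmetric positive definite (SPD) operators.

This is the usual form of a substructuring preconditioner for Lagrange elements, with exact or inexact components. Overlapping Schwarz methods are in general not of this form.

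### The hinge constant

Let a subdomain edge $F$ consist of the consecutive mesh edges $e_1,\dots,e_N$, so that $N\approx H/h$. Let $t_i$ and $n_i$ be their consistently oriented unit tangents and normals. For $g=(g_1,\dots,g_N)\in(\mathbb R^2)^N$ put
$$\|g\|^2=\sum_i|g_i|^2,\qquad|g|_F^2=\sum_{i<i'}\frac{|g_i-g_{i'}|^2}{(i'-i)^2}.$$
We call $g$ a *hinge* if $g_i\cdot t_i=0$ for all $i$, and we define
$$\Lambda_F=\sup_{\text{hinges }g\ne0}\frac{\|g\|^2}{|g|_F^2},\qquad\Lambda=\max\Big(1,\max_F\Lambda_F\Big).\tag{6}$$

**Remark 1.** The number $1/\Lambda_F$ is the smallest eigenvalue of the $N\times N$ matrix with off-diagonal entries $-t_i\cdot t_{i'}/(i-i')^2$ and diagonal entries $\sum_{i'\ne i}(i-i')^{-2}$. We have $\Lambda_F=\infty$ exactly when $F$ is straight.

When $\Lambda<\infty$ we set $L=\Lambda h$ and $\rho_j=L+\operatorname{dist}(\cdot,\partial\Omega_j)$. Let $\hat\rho_j(x)$ be the regularized distance [18, Chapter VI] in $\mathbb R^3$ from $(x,L)$ to $\partial\Omega_j\times\{0\}$. It is smooth, $\hat\rho_j\approx\rho_j$, and $|\nabla^i\hat\rho_j|\lesssim\rho_j^{1-i}$ for $i=1,2$. For $0\le\epsilon\le1/8$ we define the weight
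$$\omega_j=(L/\hat\rho_j)^\epsilon .$$
It is admissible in (3), and $\omega_j\lesssim1$.

**Lemma 1.** *If $\Lambda<\infty$, then, uniformly in $\epsilon$,*
$$|v|_\Gamma^2\lesssim\Lambda\sum_j\|\omega_jD_jv\|^2\qquad\forall\,v\in V_h.$$

*Proof.* Let $F$ be shared by $\Omega_j$ and $\Omega_k$. Let $g_i^j$ and $g_i^k$ be the means over $e_i$ of $\nabla E_jv$ and $\nabla E_kv$. Since $E_jv=E_kv$ at the vertices of $F$, the sequence $g=g^j-g^k$ is a hinge.

Put $M=\lceil8\Lambda\rceil$. The pairs with $i'-i>M$ contribute at most $4\|g\|^2/M$ to $|g|_F^2$. Hence (6) gives
$$\|g\|^2\le2\Lambda\sum_{0<i'-i\le M}\frac{|g_i-g_{i'}|^2}{(i'-i)^2}.$$
Let $G$ be the field $\nabla E_jv$, transferred componentwise to $Q_j$. Then
$$\begin{aligned}\sum_{0<i'-i\le M}\frac{|g^j_i-g^j_{i'}|^2}{(i'-i)^2}&\lesssim\iint_{\substack{x,y\in\partial Q_j\\|x-y|\le10L}}\frac{|G(x)-G(y)|^2}{|x-y|^2}\,ds_x\,ds_y\\&\lesssim\int_{\operatorname{dist}(x,\partial Q_j)\le CL}|\nabla G|^2\,dx.\end{aligned}$$
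The first step is Jensen's inequality. The second is the trace theorem, applied on subsquares of side $\approx\min(L,H)$ that line $\partial Q_j$ with bounded overlap. We have $\omega_j\approx1$ on the image of this strip, so (3) bounds the last integral by $C\|\omega_jD_jv\|^2$. The same holds for $g^k$.

Finally, $|e_i|^{-1}\|[\![\partial_nv]\!]\|^2_{L_2(e_i)}$ is at most a constant times the sum of $|g_i|^2$ and the terms of (3) for the two elements adjacent to $e_i$. Summing over $i$ and $F$ proves the lemma. ∎

## 3 A BDDC Preconditioner

In this section no subdomain edge is straight, so that $\Lambda<\infty$. The preconditioner is built from the forms $a_{h,j}$. The interface terms of $a_h$ do not enter it.

Given a function $\varphi$ on a subdomain edge $F$, let $\mathcal S_F\varphi$ be the thin plate spline [13] that interpolates $\varphi$ at the vertices of $F$. It is the interpolant in $H^2_{\rm loc}(\mathbb R^2)$ with the least seminorm $|\cdot|_{H^2(\mathbb R^2)}$. Because the vertices are not collinear, $\mathcal S_F$ is well defined, linear, and exact for affine functions.

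Fix an integer $q\ge0$. The *coarse degrees of freedom* (dofs) are

- the values at the corners, and
- for each $F$, the means of $\nabla\mathcal S_F\varphi$ over the discs of radii $h,2h,\dots,2^qh$ centered at the two end points of $F$.

There are at most $4(q+1)$ dofs of the second kind on each $F$. They are linear combinations of nodal values on $F$, and their coefficients come from one linear system of size $O(H/h)$. A variant that uses only point values is given in Section 5.

Define
$$\mathcal H_{\mathcal C}=\Big\{w=(w_j)\in\prod_j\mathcal H_j:\ \text{the coarse dofs of }w\text{ are single valued}\Big\},\qquad a_h^C(v,w)=\sum_ja_{h,j}(v_j,w_j).$$
The form $a_h^C$ is positive definite on $\mathcal H_{\mathcal C}$. Indeed, if $a_h^C(w,w)=0$, then each $w_j$ is affine, and $w_j=0$ when $\partial\Omega_j$ has an arc on $\partial\Omega$. The coarse dofs force the affine functions on the two sides of each $F$ to agree, so $w=0$.

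Let $S_{\mathcal C}:\mathcal H_{\mathcal C}\to\mathcal H_{\mathcal C}'$ be the operator of $a_h^C$. Let $P_\Gamma:\mathcal H_{\mathcal C}\to V_h(\Gamma)$ be the projection that takes the arithmetic mean of the two traces on each subdomain edge. We set
$$B_{BDDC}=P_\Gamma S_{\mathcal C}^{-1}P_\Gamma^t,\qquad B^{(q)}=\sum_{j=1}^JI_jA_j^{-1}I_j^t+I_\Gamma B_{BDDC}I_\Gamma^t,$$
where $A_j$ is the operator of $a_{h,j}$ on $V_h(\Omega_j)$ and $I_\Gamma:V_h(\Gamma)\to V_h$ is the injection. The preconditioner $B^{(q)}$ for $A_h$ has the form (5).

**Remark 2.** As in [6], $\mathcal H_{\mathcal C}$ splits into the functions with vanishing coarse dofs and their $a_h^C$-orthogonal complement. Applying $S_{\mathcal C}^{-1}$ therefore takes independent subdomain solves and one coarse solve.

## 4 Condition Number Estimates

### 4.1 The lower bound

**Theorem 1.** *Under (A1) and (A2), every nodal substructuring preconditioner $B$ satisfies*
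$$\kappa(BA_h)\ge c\min(\Lambda,H/h).$$

*Proof.* Let $F$ be shared by $\Omega_j$ and $\Omega_k$, and put $\lambda=\min(\Lambda_F,N)$. It suffices to show that $\kappa(BA_h)\gtrsim\lambda$, and we may assume that $\lambda$ exceeds a large constant. We construct a function that vanishes on $\Gamma$ and has small energy, while its part in $\Omega_j$ has large energy.

*Step 1: a hinge that vanishes at the ends of $F$.* Choose a hinge $g$ with $\|g\|=1$ and $|g|_F^2\le1/\lambda$, and let $p=\lfloor\lambda/200\rfloor$. Averaging $|g_i|^2\le2|g_i-g_{i'}|^2+2|g_{i'}|^2$ over $p<i'\le9p$ gives
$$\sum_{i\le p}|g_i|^2\le\frac{2(9p)^2}{8p}|g|_F^2+\frac14\le\frac38 .$$
The same bound holds for the last $p$ indices. Set
$$\hat g_i=\min\Big(1,\frac{i-1}p,\frac{N-i}p\Big)g_i\quad(1\le i\le N),$$
and $\hat g_i=0$ for all other $i\in\mathbb Z$. Then $\|\hat g\|\ge1/2$, and
$$\sum_{\substack{i,i'\in\mathbb Z\\ i<i'}}\frac{|\hat g_i-\hat g_{i'}|^2}{(i'-i)^2}\lesssim|g|_F^2+\sum_{n\ge1}\frac{\min(1,n/p)^2}{n^2}\lesssim\frac1\lambda.\tag{7}$$
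In particular, $\delta_i=|\hat g_i-\hat g_{i-1}|$ satisfies $\sum_i\delta_i^2\lesssim1/\lambda$.

*Step 2: a function in $H_0^2(\Omega)$.* Define a continuous vector field $G$ on $\partial\Omega_j\cup\partial\Omega_k$ as follows. It is zero off $F$. On $e_i$ it is the quadratic with initial value $\hat g_{i-1}$, final value $\hat g_i$ and mean $\hat g_i$. Thus $|G-\hat g_i|+h|G'|\lesssim\delta_i$ on $e_i$.

Split the double integral that defines the $H^{1/2}$ seminorm according to pairs of edges. Since $\partial\Omega_j\setminus F$ has length $\gtrsim H$, (7) yields $|G|^2_{H^{1/2}(\partial\Omega_j)}\lesssim1/\lambda$. Extend $G$ to $\Omega_j$ with $|G|^2_{H^1(\Omega_j)}\lesssim1/\lambda$. Its curl has mean zero, because
$$\int_{e_i}G\cdot t_i\,ds=|e_i|\,\hat g_i\cdot t_i=0\qquad\text{for every }i.\tag{8}$$
By (F2) we can make $G$ curl free while keeping its trace and the bound. As $\Omega_j$ is simply connected, $G=\nabla u$ with $u\in H^2(\Omega_j)$. We normalize $u$ to vanish on $\partial\Omega_j\setminus F$. By (8), $u$ then vanishes at all vertices of $F$, and $|u|\lesssim h\delta_i$ on $e_i$.

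Do the same in $\Omega_k$. The two functions have the same values and gradients on $F$. Extending by zero gives $u\in H_0^2(\Omega)$ with $|u|^2_{H^2(\Omega)}\lesssim1/\lambda$.

*Step 3: the discrete function.* Let $v\in V_h$ be obtained from $\Pi_hu$ by setting the values at the midpoints of the $e_i$ to zero. Then $v=v_j+v_k$ with $v_j\in V_h(\Omega_j)$ and $v_k\in V_h(\Omega_k)$. By (2) and inverse estimates,
$$a_h(v,v)+\sum_i|e_i|^{-1}\|\nabla(v_j-u)\|^2_{L_2(e_i)}\lesssim|u|^2_{H^2(\Omega)}+\sum_i\delta_i^2\lesssim\frac1\lambda,$$
where the traces are taken from $\Omega_j$. The mean of $\nabla u$ on $e_i$ is the normal vector $\hat g_i$, and $v_j=0$ in $\Omega_k$. Hence
$$|v_j|_\Gamma\ge\|\hat g\|-C\lambda^{-1/2}\ge\tfrac14,$$
and $a_h(v_j,v_j)\gtrsim1$ by (1).

The space $V_h$ is the direct sum of the spaces $V_h(\Omega_1),\dots,V_h(\Omega_J)$ and the range of $X$. Therefore
$$\langle B^{-1}v,v\rangle=\langle B_j^{-1}v_j,v_j\rangle+\langle B_k^{-1}v_k,v_k\rangle\ge\langle B^{-1}v_j,v_j\rangle .$$
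Comparing the Rayleigh quotients of $v_j$ and $v$, we obtain
$$\kappa(BA_h)\ge\frac{a_h(v_j,v_j)}{a_h(v,v)}\gtrsim\lambda.\qquad∎$$

### 4.2 Weighted estimates

From now on $\Lambda<\infty$. Lemma 1 with $\epsilon=0$ would lead to the product of $\Lambda$ and the usual BDDC factor $(1+\ln(H/h))^2$. The weights $\omega_j$ allow us to separate the two. In this subsection we drop the index $j$ from $\rho_j$, $\omega_j$ and $D_j$ where no confusion can arise.

**Lemma 2.** *For $y\in V_h(\Omega_j)$,*
$$\|\rho^{-2}y\|_{L_2(\Omega_j)}+\|\rho^{-1}\nabla y\|_{L_2(\Omega_j)}\lesssim\|Dy\|.$$

*Proof.* For $s=2,4$ and any $d>0$, integration by parts and Young's inequality give
$$\int_0^d(L+x)^{-s}\phi^2\,dx\lesssim L^{1-s}\phi(0)^2+\int_0^d(L+x)^{2-s}(\phi')^2\,dx.$$
Apply this on the segments perpendicular to each side of $Q_j$, add the results, and return to $\Omega_j$. For $\phi\in H^1(\Omega_j)$ we obtain
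$$\int_{\Omega_j}\rho^{-s}\phi^2\,dx\lesssim L^{1-s}\|\phi\|^2_{L_2(\partial\Omega_j)}+\int_{\Omega_j}\rho^{2-s}|\nabla\phi|^2\,dx.\tag{9}$$
Since $y$ vanishes on $\partial\Omega_j$ and outside $\Omega_j$, (3) and Lemma 1 with $\epsilon=0$ show that
$$\|\nabla E_jy\|^2_{L_2(\partial\Omega_j)}\lesssim h\big(|y|_\Gamma^2+\|Dy\|^2\big)\lesssim L\|Dy\|^2.$$
Now (9) with $s=2$ bounds $\|\rho^{-1}\nabla E_jy\|_{L_2(\Omega_j)}$ by $C\|Dy\|$. By (3) and $\rho\ge h$, the same bound holds for $\rho^{-1}\nabla y$. Then (9) with $s=4$ and $\phi=y$ completes the proof. ∎

**Lemma 3.** *There is an $\epsilon\in(0,1/8]$, depending only on the same quantities as our constants, such that*
$$\|\omega DR_jz\|\lesssim\|\omega Dz\|\qquad\forall\,z\in V_{h,j}.$$

*Proof.* Let $\psi=\omega$ or $\psi=\omega^{-1}$, so that $|\nabla^i\psi|\lesssim\epsilon\psi\rho^{-i}$ for $i=1,2$. We claim that
$$\|\psi^{-1}D\Pi_h(\psi\xi)-D\xi\|\le C\epsilon\|D\xi\|\qquad\forall\,\xi\in V_h(\Omega_j),\tag{10}$$
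with $C$ independent of $\epsilon$.

Fix an element of $\Omega_j$ or an edge in $\mathcal E_{h,j}$, and let $\psi_0$ be the value of $\psi$ at one of its points. Then $\Pi_h(\psi\xi)=\psi_0\xi+\Pi_h\phi$, where $\phi=(\psi-\psi_0)\xi$. On the one or two elements $T$ concerned, $\rho\ge h$ implies $|\psi-\psi_0|\lesssim\epsilon\psi_0$, and so
$$|\phi|_{H^2(T)}\lesssim\epsilon\psi_0\Big(|\xi|_{H^2(T)}+\|\rho^{-1}\nabla\xi\|_{L_2(T)}+\|\rho^{-2}\xi\|_{L_2(T)}\Big).$$
By (2) and an inverse estimate, these seminorms control the Hessian and average components of $D\Pi_h\phi$. For the jump component we use (2) and the identity
$$[\![\partial_n\Pi_h\phi]\!]=[\![\partial_n(\Pi_h\phi-\phi)]\!]+(\psi-\psi_0)[\![\partial_n\xi]\!],$$
which holds because $\xi$ is continuous and vanishes on $\partial\Omega$. Summation and Lemma 2 give (10).

Now let $y=R_jz$, $\xi=\Pi_h(\omega y)$ and $y^*=\Pi_h(\omega\xi)$. Then $y=\Pi_h(\omega^{-1}\xi)$. By (10), both $\omega Dy$ and $\omega^{-1}Dy^*$ lie within $C\epsilon\|D\xi\|$ of $D\xi$. Since $\mathcal M$ commutes with multiplication by $\omega$,
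$$(c-C\epsilon)\|D\xi\|^2\le(\mathcal M\omega Dy,\omega^{-1}Dy^*)=a_{h,j}(y,y^*)=a_{h,j}(z,y^*)\lesssim\|\omega Dz\|\,\|D\xi\|.$$
For small $\epsilon$ it follows that $\|\omega Dy\|\lesssim\|D\xi\|\lesssim\|\omega Dz\|$. ∎

We fix this $\epsilon$. With $\ln^+=\max(\ln,0)$, put
$$\alpha_q=1+\ln^+\frac{H}{2^qh},\qquad\beta_q=1+\ln^+\frac{\Lambda}{2^q}.$$

**Lemma 4.** *Let $w\in\mathcal H_{\mathcal C}$, let $F$ be shared by $\Omega_j$ and $\Omega_k$, and put $\mathcal N=\|D_jw_j\|+\|D_kw_k\|$. There is a $z\in V_{h,j}$ that equals $w_k-w_j$ on $F$, vanishes on $\partial\Omega_j\setminus F$, and satisfies*
$$\|D_jz\|\lesssim\alpha_q\mathcal N,\qquad\|\omega_jD_jz\|\lesssim\beta_q\mathcal N.$$

*Proof.* Let $a,b$ be the end points of $F$. Put $\varphi=(w_k-w_j)|_F$ and $u=\mathcal S_F\varphi$. The difference of the extensions (F1) of $E_kw_k$ and $E_jw_j$ interpolates $\varphi$ at the vertices of $F$. By minimality and (3),
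$$|u|_{H^2(\mathbb R^2)}\lesssim\mathcal N .$$
Moreover $u(a)=u(b)=0$. Let $\tilde\omega$ denote either $1$ or $\omega$, and let $\tau$ denote $\alpha_q$ or $\beta_q$, respectively.

*Step 1: lower order terms.* Let $r(x)=\operatorname{dist}(x,\{a,b\})$. We show that
$$\int_{\Omega_j}\tilde\omega^2\Big(\frac{|\nabla u|^2}{(r+h)^2}+\frac{u^2}{(r+h)^4}\Big)dx\lesssim\tau^2\mathcal N^2.\tag{11}$$
By symmetry it suffices to prove this with $|x-a|$ in place of $r$.

Put $r_s=2^sh$, $U_0=\{|x-a|\le h\}$, and $U_s=\{r_{s-1}\le|x-a|\le r_s\}$ for $s\ge1$. Let $\gamma_s$ be the mean of $\nabla u$ over $U_s$, and let $\nu_s=|u|_{H^2(U_s)}$. The coarse dofs of $\varphi$ vanish, so $\gamma_s=0$ for $s\le q$. The Poincaré inequality gives $|\gamma_s-\gamma_{s-1}|\lesssim\nu_s+\nu_{s-1}$. Hence
$$|\gamma_s|^2\lesssim\max(s-q,0)\,\mathcal N^2.\tag{12}$$
Put $\mu_s=|\gamma_s|+\nu_s$. The Sobolev inequality, after scaling, gives
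$$r_s^{-1/2}\|\nabla u\|_{L_4(U_s)}+r_s^{-1}\operatorname{osc}_{U_s}u\lesssim\mu_s.$$
Since $u(a)=0$, adding the oscillations yields
$$r_s^{-2}\|u\|^2_{L_\infty(U_s)}\lesssim\Big(\sum_{i\le s}2^{i-s}\mu_i\Big)^2\lesssim\sum_{i\le s}2^{i-s}\mu_i^2.\tag{13}$$

Next, $\|\tilde\omega\|^2_{L_4(U_s\cap\Omega_j)}\lesssim r_s\sigma_s$ for the following nonincreasing sequence $\sigma_s\le1$.

- If $\tilde\omega=1$, take $\sigma_s=1$ for $r_s\le2KH$ and $\sigma_s=0$ otherwise.
- If $\tilde\omega=\omega$, take $\sigma_s=\min(1,2^{-s}\Lambda)^{2\epsilon}$. To check this, pass to $Q_j$. Since $4\epsilon\le1/2$, the integral over a disc of radius $Cr_s$ of the distance to a line, raised to the power $-4\epsilon$, is $\lesssim r_s^{2-4\epsilon}$.

By Hölder's inequality and (12), the integral to be estimated is at most a constant times
$$\sum_s\sigma_s\sum_{i\le s}2^{i-s}\mu_i^2\le2\sum_i\sigma_i\mu_i^2\lesssim\Big(1+\sum_{i>q}(i-q)\sigma_i\Big)\mathcal N^2\lesssim\tau^2\mathcal N^2.\tag{14}$$
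This proves (11).

*Step 2: a cutoff function.* Let $F'$ be the closure of $\partial\Omega_j\setminus F$. Every arc of $\partial\Omega_j$ from $F$ to $F'$ contains $a$ or $b$. So (A1) implies
$$\operatorname{dist}(x,F)+\operatorname{dist}(x,F')\approx r(x).$$
Let $d_F$ and $d_{F'}$ be the regularized distances to $F$ and $F'$. Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[2,\infty]$. Define
$$\theta(x)=\chi\Big(\frac{d_F(x)}{d_{F'}(x)}\Big)\Big(1-\chi\Big(\frac{|x-a|}h\Big)\Big)\Big(1-\chi\Big(\frac{|x-b|}h\Big)\Big).$$
The first factor varies only where $d_F\approx d_{F'}\approx r$. Thus $|\nabla^i\theta|\lesssim(r+h)^{-i}$ for $i=0,1,2$. Also $\theta=0$ near $F'$, and $\theta=1$ on $F\cap\{r\ge2h\}$. By (2), the product rule and (11),
$$\|\tilde\omega D\Pi_h(\theta u)\|\lesssim\|\tilde\omega\nabla^2(\theta u)\|_{L_2(\Omega_j)}\lesssim\tau\mathcal N.$$

*Step 3: the values on $F$.* Let $\zeta\in V_{h,j}$ equal $\varphi-\theta u$ at the nodes of $F$ and zero at all other nodes. Then $z=\Pi_h(\theta u)+\zeta$ has the required trace. We write $\varphi-\theta u=(\varphi-u)+(1-\theta)u$.

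On each $e_i$, the functions $\varphi$ and $u$ have the same linear interpolant. Each of $w_j$, $w_k$ and $u$ differs from its linear interpolant on $e_i$ by at most $Ch$ times its $H^2$ seminorm on an adjacent element. The term $(1-\theta)u$ is nonzero only at a bounded number of nodes of $F$, and there it is $O(h\mathcal N)$ by (12) and (13). An inverse estimate now gives
$$\|\tilde\omega D\zeta\|^2\lesssim h^{-2}\sum_{\text{nodes }p}\zeta(p)^2\lesssim\mathcal N^2.\qquad∎$$

### 4.3 The upper bound

**Theorem 2.** *Assume (A1), (A2), and that no subdomain edge is straight. For every $q\ge0$ we have $\lambda_{\min}(B^{(q)}A_h)\ge c$ and*
$$\lambda_{\max}(B^{(q)}A_h)\le C\Big[\Big(1+\ln^+\frac H{2^qh}\Big)^2+\Lambda\Big(1+\ln^+\frac\Lambda{2^q}\Big)^2\Big].$$
*The constants do not depend on $h$, $H$, $J$, $\Lambda$ or $q$.*

*Proof.* Write $B=B^{(q)}$. The additive Schwarz identity [7, Chapter 7] states that
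$$\langle B^{-1}v,v\rangle=\min\Big\{\sum_ja_{h,j}(y_j,y_j)+a_h^C(w,w)\Big\},$$
where the minimum is taken over all decompositions $v=\sum_jy_j+P_\Gamma w$ with $y_j\in V_h(\Omega_j)$ and $w\in\mathcal H_{\mathcal C}$.

The decomposition (4) is one of these. With (1) it gives
$$\langle B^{-1}v,v\rangle\le\sum_ja_{h,j}(v,v)\lesssim a_h(v,v),$$
which is the bound on $\lambda_{\min}$.

Now take any decomposition, and put $y=\sum_jy_j$. By (1) and Lemma 1,
$$a_h(y,y)\lesssim\Lambda\sum_ja_{h,j}(y_j,y_j).$$
With the functions $z_{j,F}$ of Lemma 4, we have
$$P_\Gamma w|_{\Omega_j}=w_j+\tfrac12\sum_{F\subset\partial\Omega_j}(I-R_j)z_{j,F},$$
because both sides lie in $\mathcal H_j$ and have the same trace. The sum has at most $K^2$ terms. The projection $R_j$ is bounded in the unweighted seminorm by (1), and in the weighted one by Lemma 3. Hence (1) and Lemmas 1 and 4 give
$$\begin{aligned}a_h(P_\Gamma w,P_\Gamma w)&\lesssim\sum_j\Big(\|D_jP_\Gamma w\|^2+\Lambda\|\omega_jD_jP_\Gamma w\|^2\Big)\\&\lesssim(\alpha_q^2+\Lambda\beta_q^2)\,a_h^C(w,w).\end{aligned}$$
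Minimizing over the decompositions yields $a_h(v,v)\lesssim(\alpha_q^2+\Lambda\beta_q^2)\langle B^{-1}v,v\rangle$. ∎

**Corollary 1.** *Assume (A1) and (A2).*

1. *If $\Lambda\le H/h$, the infimum of $\kappa(BA_h)$ over all nodal substructuring preconditioners is $\approx\Lambda$. This order is attained by $B^{(q)}$ with $q=\lceil\log_2(H/h)\rceil$.*
2. *Let $H/h\to\infty$ along a family of decompositions with fixed $K$, $\eta$ and mesh constants. There are nodal substructuring preconditioners with $\kappa(BA_h)=O(\ln^2(H/h))$ if and only if $\Lambda=O(\ln^2(H/h))$. In that case one may take $B^{(q)}$ with $q=\lceil\log_2\Lambda\rceil$.*

*Proof.* The lower bounds follow from Theorem 1; in part 2 we use that $H/h$ is not $O(\ln^2(H/h))$. The upper bounds follow from Theorem 2, since $\alpha_q=\beta_q=1$ in part 1 and $\beta_q=1$ in part 2. ∎

## 5 Examples

For an arc $I$ of consecutive mesh edges in a subdomain edge, define $|g|_I$ like $|g|_F$, with both indices restricted to $I$. Call $I$ *flat* if its tangents satisfy $|t|_I\le1$, and let $m$ be the largest number of mesh edges in a flat arc. On a rectangular mesh one bend already contributes $2$ to $|t|_I^2$. There, flat means straight, and $m$ counts the edges in the longest straight piece of a subdomain edge.

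**Proposition 1.** *Under (A1) and (A2) we have $\Lambda\gtrsim m$. If no subdomain edge is flat, then $\Lambda\lesssim m(1+\ln m)$.*

*Proof.* Let $I=\{i_0+1,\dots,i_0+m\}$ be flat. Put $\phi_i=\min(i-i_0,\ i_0+m+1-i)/m$ on $I$ and $\phi_i=0$ elsewhere. The hinge $g_i=\phi_in_i$ satisfies $\|g\|^2\gtrsim m$ and $|g|_F^2\lesssim|t|_I^2+|\phi|_F^2\lesssim1$. This proves the lower bound.

For the upper bound, cover each $F$ by nonflat arcs $I$ of at most $m+1$ edges, with each edge in at most two of them. It suffices to show, for every hinge $g$, that $\mu=\max_I|g_i|$ satisfies
$$\mu^2\lesssim(1+\ln m)|g|_I^2.\tag{15}$$
Given $i<i'$ in $I$, split $\{i,\dots,i'\}$ into $O(1+\ln m)$ consecutive blocks, starting with $\{i\}$ and ending with $\{i'\}$, so that neighboring blocks have comparable sizes. The squared difference of the means of $g$ over two neighboring blocks is at most a constant times the part of $|g|_I^2$ that couples them. The Cauchy–Schwarz inequality gives
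$$|g_i-g_{i'}|^2\lesssim(1+\ln m)|g|_I^2.$$

Let $\delta\le1/2$ be a small constant. If $|g_i-g_{i'}|\ge\delta\mu$ for some pair, (15) follows. Otherwise $|g_i|\ge\mu/2$ on $I$, and
$$\Big|\frac{g_i}{|g_i|}-\frac{g_{i'}}{|g_{i'}|}\Big|\le\frac{4|g_i-g_{i'}|}\mu\le4\delta.$$
We have $g_i/|g_i|=\pm n_i$, and $|n_i+n_{i+1}|\gtrsim1$ by shape regularity. For small $\delta$ the sign is therefore constant on $I$. Hence $1<|t|_I=|n|_I\le4|g|_I/\mu$, and (15) holds again. ∎

**Example 1 (straight and smooth interfaces).** Suppose that $|t_i-t_{i'}|\lesssim|i-i'|h/H$ on some subdomain edge. This holds for a straight edge, and for one that interpolates a curve of curvature $O(1/H)$. Then $m\approx H/h$, so every nodal substructuring preconditioner has $\kappa(BA_h)\gtrsim H/h$. This applies to the rectangular decompositions of [6, 10].

**Example 2 (staircases).** On a square mesh, suppose that each subdomain edge consists of at least two parallel straight pieces, each with between $m/4$ and $m$ edges, joined by single perpendicular edges, the *steps*. Then
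$$\Lambda\approx m(1+\ln m).$$

The upper bound is Proposition 1. For the lower bound, let $d_i$ be the distance from the index $i$ to the nearest index of a step, and let $\mathbf n$ be a unit normal of the parallel pieces. Then $g_i=\ln(1+d_i)\,\mathbf n$ is a hinge with $\|g\|^2\gtrsim N(1+\ln m)^2$. Assigning each pair of indices to a member with the smaller $d_i$, we find
$$|g|_F^2\le2\sum_i\sum_{n\ge1}\frac1{n^2}\ln^2\Big(1+\frac n{1+d_i}\Big)\lesssim\sum_i\frac1{1+d_i}\lesssim\frac Nm(1+\ln m).$$

By Corollary 1, nodal values suffice for the bound $O(\ln^2(H/h))$ on these decompositions exactly when
$$m=O\Big(\frac{\ln^2(H/h)}{\ln\ln(H/h)}\Big).$$

Such decompositions arise from square subdomains with $n$ mesh edges per side, where $8\le m\le n/2$, by inserting in each subdomain edge an even number of steps in alternating directions. Assumptions (A1) and (A2) then hold with an absolute constant $K$. Each subdomain edge carries at most $2n(1+4/m)$ unknowns. In [6] it carries $4n+O(1)$ unknowns of the Schur complement and another $2n+O(1)$ for the jumps. If $m\to\infty$ within the range above, the condition number bound of [6] is thus retained with asymptotically one third of the interface unknowns.

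On rectangular meshes, a bounded number of point values per subdomain edge can replace the spline functionals, at the cost of logarithms of $m$.

**Proposition 2.** *Assume (A1) and (A2), that the mesh is rectangular, and that no subdomain edge is straight. Take as coarse dofs the values at the corners and, at each end of each subdomain edge, at the three vertices of the two mesh edges that form the nearest bend. The resulting BDDC preconditioner $B$ for $A_h$ satisfies*
$$cm\le\kappa(BA_h)\le C\big[(1+\ln(H/h))^2+m(1+\ln m)^3\big].$$

*Proof.* The lower bound follows from Theorem 1, Proposition 1 and $m\lesssim H/h$.

Three noncollinear values determine an affine function, so $a_h^C$ is still positive definite. Only the proof of Lemma 4 changes. There $u$ now vanishes at the three vertices of a bend whose apex $a'$ satisfies $|a-a'|\le mh$. The mean of $\nabla u$ over the disc of radius $h$ about $a'$ is therefore $O(\mathcal N)$. Compare the means of $\nabla u$ over dyadic annuli about $a'$, and about $a$, up to radius $\approx mh$, and connect the two chains by the Poincaré inequality on a disc of radius $Cmh$. This gives $|\gamma_0|^2\lesssim(1+\ln m)\mathcal N^2$, so (12) becomes
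$$|\gamma_s|^2\lesssim(1+\ln m+s)\mathcal N^2.$$
The bound on $\zeta$ in Step 3 becomes $(1+\ln m)\mathcal N^2$. Since $m\lesssim H/h$ and $\ln\Lambda\lesssim1+\ln m$, the summation in (14) shows that Lemma 4 holds with $1+\ln(H/h)$ and $1+\ln m$ in place of $\alpha_q$ and $\beta_q$. The proof of Theorem 2 and Proposition 1 now give the upper bound. ∎

We do not know whether the factor $(1+\ln m)^3$ in Proposition 2 is sharp, or whether the optimal order in Corollary 1 can be reached with a bounded number of constraints per subdomain edge.
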